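\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Recovery Guarantees for Logic Screening:\\ A Short Proof by Elimination Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pooled testing finds a few infected individuals in a large population with a small number of assays. The Logic Screening method (LoSc) of Li, Chai and Lai discards every sample seen in a negative pool, ranks the rest, and reports the best $k$ or $2k$. Its guarantees for three random pooling designs were obtained by studying the ranking scores. In this article, we prove all three guarantees, with the original hypotheses and constants, without looking at the scores. With the required probability, so few samples survive elimination that all of them are reported. Each guarantee then takes one union bound, which covers the Top-k and Top-2k strategies together, and no concentration inequality is needed. The counting is the classical one for the COMP decoder. It also gives the two tighter bounds conjectured by Li, Chai and Lai, with constant one.
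\end{abstract}

\begin{IEEEkeywords}
Group testing, Logic Screening, COMP, constrained pooling designs, union bound
\end{IEEEkeywords}

\section{Introduction}\label{sec:introduction}
When only $k$ of $n$ individuals are infected and $k\ll n$, testing mixtures of samples is far cheaper than testing everyone \cite{dorfman}. A laboratory cannot form arbitrary mixtures, however. Large pools dilute the virus, and each specimen can be divided only a few times. It is therefore useful to have explicit and easily checked guarantees for designs that respect these limits.

The most basic decoder, now called COMP, keeps exactly the samples that lie in no negative pool. The rule goes back at least to Kautz and Singleton \cite{kautz}. For matrices with independent entries, Chan et al.\ \cite[Eq.~(8)]{chan} bounded its error by a union bound over the negative samples; see also Aldridge et al.\ \cite{abj}. For pools formed by a fixed number of draws with replacement, Chan et al.\ combined a coupon-collector estimate with a Chernoff bound. When each sample draws a fixed number of pools, Aldridge et al.\ \cite{ajs} conditioned on the positive pools and controlled their number by McDiarmid's inequality. Gandikota et al.\ \cite[Theorem~4.2]{gandikota} showed that, for large $n$, about $eP_ck(n/\epsilon)^{1/P_c}$ tests give error at most $\epsilon$ when each sample is used at most $P_c=o(\log n)$ times. Finer information on the number of negatives that survive elimination was obtained in \cite{hwang,yu,bharadwaja}.

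Recently, Li, Chai and Lai \cite{losc} introduced LoSc, which follows COMP with a ranking step and outputs a list of $k$ or $2k$ samples. Their main result, \cite[Theorems~1--3]{losc}, bounds the probability that either list misses a positive under three designs. For the first two designs, the proof finds the score distribution of a positive and the conditional score distribution of a surviving negative, places a threshold between the means, and applies Hoeffding's inequality on both sides. The longer list is then treated by a further argument over sets of $k+1$ negatives. Two tighter bounds are left as conjectures. A companion paper \cite{robust} studies a different decoder under dispensing errors.

In this work, we show that the ranking can be left out of the analysis, because a list long enough to hold every survivor contains every positive. What must be checked is that this crude criterion still reaches the small failure probability claimed for the Top-2k strategy. For the first two designs, that probability is at least $\epsilon/n$, while the assumed number of tests makes even one surviving negative less likely than $\epsilon/n$. The Top-2k claim thus needs no argument of its own. For the third design, the two claims are the cases $r=1$ and $r=k+1$ of one inequality.

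The probabilistic ingredients are not new. The union bound in Lemma~\ref{lem:elimination} is that of \cite{chan}, stated for arbitrary independent pools. The conditioning in Appendix~\ref{pf:sample} is that of \cite{ajs}. Using the survivors as a short list is standard in two-stage testing \cite{debonis}. Our contribution is to observe that these steps already yield the full theorems and the conjectures of \cite{losc}. Every step is proved below, and no outside result is invoked.

Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:method} states the guarantees. Section~\ref{sec:results} compares the proofs and the bounds with the original ones, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Problem Statement}\label{sec:problem}
Fix a set $S\subseteq\{1,\dots,n\}$ of $k$ positive samples, where $1\le k<n$. A random matrix $\Phi\in\{0,1\}^{m\times n}$ describes $m$ pools: sample $j$ belongs to pool $i$ when $\Phi_{i,j}=1$. Tests are noise-free, so the outcome $\tilde y_i\in\{0,1\}$ satisfies
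\begin{align}\label{eq:model}
  \tilde y_i=1 \iff \text{pool $i$ contains a member of $S$}.
\end{align}

In \cite{losc}, outcomes are first described by comparing the average viral load of a pool with a limit of detection, and all three proofs there then work under \eqref{eq:model}. In other words, dilution is assumed never to hide a positive. We use the same convention. The theorems need some such assumption, since every pool would test negative if all loads were below the limit.

The task is to produce, from $\Phi$ and $\tilde y$, a short list containing $S$. Throughout, $\epsilon\in(0,1)$, logarithms are natural, and probabilities refer to the choice of $\Phi$.

\section{Logic Screening Method: Analysis by Elimination}\label{sec:method}

\subsection{Pooling Design}
We recall the three designs of \cite{losc}. Say that a pool \emph{clears} a negative sample $j$ if it contains $j$ and no positive. In the first two designs the pools are independent, and we write $a$ for the probability that a given pool clears a given negative.

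\paragraph{Unconstrained Pooling Design}
The entries of $\Phi$ are independent and equal $1$ with probability $p\in(0,1)$. Here
\begin{align}\label{eq:a1}
  a=p(1-p)^k.
\end{align}

\paragraph{Dilution-Constrained Pooling Design}
Each pool is an independent, uniformly random set of $P_r$ samples. A pool that clears $j$ takes its other $P_r-1$ members from the other $n-k-1$ negatives, so
\begin{align}\label{eq:a2}
  a=\frac{\binom{n-k-1}{P_r-1}}{\binom{n}{P_r}}
   =\frac{P_r}{n}\cdot\frac{\binom{n-k-1}{P_r-1}}{\binom{n-1}{P_r-1}}.
\end{align}
We take $1\le P_r\le n-k$, which is exactly the range in which the bound \eqref{eq:m2} below is finite.

\paragraph{Sample-Constrained Pooling Design}
Each sample makes $P_c\ge1$ uniform draws from $\{1,\dots,m\}$, with replacement, and joins the pools drawn. All draws are independent.

\subsection{Decoding Algorithm}
Let $C$ be the set of samples that lie in no negative pool. LoSc \cite[Algorithm~1]{losc} scores each member of $C$ by the number of positive pools containing it. For $\ell\in\{k,2k\}$, the output $\hat S_\ell$ consists of the $\min\{\ell,|C|\}$ members with the highest scores, with ties broken arbitrarily.

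By \eqref{eq:model}, $C$ consists of $S$ and the negatives that no pool clears. If $|C|\le\ell$, then $\hat S_\ell=C\supseteq S$. Hence
\begin{align}
  S\not\subseteq\hat S_k &\implies |C\setminus S|\ge 1,\label{eq:topk}\\
  S\not\subseteq\hat S_{2k} &\implies |C\setminus S|\ge k+1.\label{eq:top2k}
\end{align}
Nothing else about the decoder will be used.

\subsection{Performance Guarantees}
The next three statements are Theorems~1--3 of \cite{losc}, with the same hypotheses and conclusions.

\begin{theorem}[Unconstrained Pooling Design]\label{thm:unconstrained}
Suppose that $\Phi$ follows the unconstrained design and
\begin{align}\label{eq:m1}
  m\ge\frac{2\left(1-p(1-p)^k\right)^2\log(2n/\epsilon)}{p^2(1-p)^{2k+2}}.
\end{align}
Then $\PP\{S\subseteq\hat S_k\}\ge1-\epsilon$ and $\PP\{S\subseteq\hat S_{2k}\}\ge1-\delta$, where
\begin{align}\label{eq:delta}
  \delta=\left(\frac{e\epsilon}{k+1}\right)^{k+1}+\frac{k\epsilon}{n}.
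\end{align}
\end{theorem}

See Appendix~\ref{pf:unconstrained} for the proof.

\begin{theorem}[Dilution-Constrained Pooling Design]\label{thm:dilution}
Suppose that $\Phi$ follows the dilution-constrained design and
\begin{align}\label{eq:m2}
  m\ge\frac{2\log(2n/\epsilon)}
  {\left(\frac{P_r}{n}\right)^2\left(1-\frac{P_r}{n}\right)^2
   \left(\binom{n-k-1}{P_r-1}\big/\binom{n-1}{P_r-1}\right)^2}.
\end{align}
Then $\PP\{S\subseteq\hat S_k\}\ge1-\epsilon$ and $\PP\{S\subseteq\hat S_{2k}\}\ge1-\delta$, with $\delta$ as in \eqref{eq:delta}.
\end{theorem}

See Appendix~\ref{pf:dilution} for the proof.

\begin{theorem}[Sample-Constrained Pooling Design]\label{thm:sample}
Suppose that $\Phi$ follows the sample-constrained design and
\begin{align}\label{eq:m3}
  m\ge kP_c\left((n-k)/\epsilon\right)^{1/P_c}.
\end{align}
Then $\PP\{S\subseteq\hat S_k\}\ge1-\epsilon$ and
\begin{align}
  \PP\{S\subseteq\hat S_{2k}\}\ge1-\left(\frac{e\epsilon}{k+1}\right)^{k+1}.
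\end{align}
\end{theorem}

See Appendix~\ref{pf:sample} for the proof.

\subsection{The Conjectured Tighter Bounds}
Conjectures~1 and~2 of \cite{losc} assert that, for large $n$, the Top-k guarantee holds with a number of tests of the order of the right-hand side of \eqref{eq:conj} below. Our proof gives this for every $n$, with constant one. The first conjecture is also immediate from \eqref{eq:topk} and \cite[Eq.~(8)]{chan}.

\begin{theorem}[Tighter Bounds]\label{thm:tight}
Consider the unconstrained or the dilution-constrained design, with $a$ given by \eqref{eq:a1} or \eqref{eq:a2}, respectively. Then $\PP\{S\subseteq\hat S_k\}\ge1-\epsilon$ whenever
\begin{align}\label{eq:conj}
  m\ge\frac{\log\left((n-k)/\epsilon\right)}{-\log(1-a)}.
\end{align}
Both conclusions of Theorems~\ref{thm:unconstrained} and~\ref{thm:dilution} hold whenever
\begin{align}\label{eq:weak}
  m\ge\frac{2\log(2n/\epsilon)}{a}.
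\end{align}
\end{theorem}

See Appendix~\ref{pf:tight} for the proof.

\section{Results}\label{sec:results}

\subsection{Comparison with the Original Proofs}
The score distributions, the threshold, Hoeffding's inequality and the separate Top-2k analyses of \cite{losc} are all absent from our proofs. So are the coupon-collector and concentration estimates that \cite{chan,ajs} use for constrained designs. Only independence and the union bound remain.

Ignoring the scores also avoids two steps of \cite{losc} that need further justification. First, the Top-2k arguments there bound the probability that $k+1$ given negatives all survive with high scores by the product of the individual probabilities. In the unconstrained design, these events are independent only after conditioning on the positive columns. If $Z$ is their common conditional probability, then the joint probability is $\mathbb{E}[Z^{k+1}]$, which is at least the product $(\mathbb{E}Z)^{k+1}$. Second, the sample-constrained argument counts only negatives with score $P_c$. A positive that draws the same pool more than once has a lower score, so it can also be displaced by other negatives. Appendix~\ref{pf:sample} counts all survivors.

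\subsection{Comparison of Test Requirements}
Take the unconstrained design with $p=1/(k+1)$, as recommended in \cite{losc}. Then $1/(e(k+1))\le a\le1/(k+1)$. Condition \eqref{eq:m1} therefore asks for order $k^2\log(2n/\epsilon)$ tests, whereas \eqref{eq:weak} gives the same two conclusions with $\lceil2e(k+1)\log(2n/\epsilon)\rceil$ tests.

For example, let $n=5000$, $k=10$ and $\epsilon=0.01$. Condition \eqref{eq:m1} requires more than $25{,}000$ tests, \eqref{eq:weak} requires $789$, and \eqref{eq:conj} requires $368$. The last figure is the one tabulated in \cite{losc} on the basis of the conjecture.

\section{Conclusion}\label{sec:conclusion}
The three recovery guarantees for LoSc, and the two conjectured refinements, follow from counting the negatives that survive elimination. They therefore hold for every rule of ranking the survivors. Ranking by score may still help when there are too few tests for the survivors to fit in the list, and our argument says nothing about that range.

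\appendices

\section{Proof of Theorem~\ref{thm:unconstrained}}\label{pf:unconstrained}
We begin with the union bound of Chan et al.\ \cite{chan}, in a form that serves both designs with independent pools.

\begin{lemma}\label{lem:elimination}
Suppose that the pools are independent and that each clears any given negative with probability $a\in(0,1)$. Then
\begin{align}\label{eq:union}
  \PP\{C\ne S\}\le(n-k)(1-a)^m.
\end{align}
If $ma\ge2\log(2n/\epsilon)$, then each of $\hat S_k$ and $\hat S_{2k}$ misses a positive with probability at most $\epsilon/n$.
\end{lemma}

\begin{proof}
A negative lies in $C$ exactly when none of the $m$ pools clears it, which has probability $(1-a)^m$. Summing over the $n-k$ negatives gives \eqref{eq:union}. If $ma\ge2\log(2n/\epsilon)$, then
\begin{align*}
  \PP\{C\ne S\}\le ne^{-ma}\le n\left(\frac{\epsilon}{2n}\right)^2\le\frac{\epsilon}{n}.
\end{align*}
By \eqref{eq:topk} and \eqref{eq:top2k}, neither list misses a positive when $C=S$.
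\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unconstrained}]
Since $a=p(1-p)^k\le p<1$, multiplying \eqref{eq:m1} by $a$ gives
\begin{align*}
  ma\ge\frac{2\log(2n/\epsilon)}{a}\left(\frac{1-a}{1-p}\right)^2\ge2\log(2n/\epsilon).
\end{align*}
By Lemma~\ref{lem:elimination}, both failure probabilities are at most $\epsilon/n$. Finally, $\epsilon/n\le\epsilon$ and $\epsilon/n\le k\epsilon/n\le\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dilution}}\label{pf:dilution}
\begin{proof}[Proof of Theorem~\ref{thm:dilution}]
With $a$ as in \eqref{eq:a2}, we have $0<a\le P_r/n<1$, and multiplying \eqref{eq:m2} by $a$ gives
\begin{align*}
  ma\ge\frac{2\log(2n/\epsilon)}{a\,(1-P_r/n)^2}\ge2\log(2n/\epsilon).
\end{align*}
By Lemma~\ref{lem:elimination}, both failure probabilities are again at most $\epsilon/n\le\min\{\epsilon,\delta\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sample}}\label{pf:sample}
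\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Condition on the draws of the $k$ positives. This fixes the positive pools, and there are at most $kP_c$ of them. A negative lies in $C$ exactly when all of its $P_c$ draws fall among these pools. The negatives therefore lie in $C$ independently, each with probability at most
\begin{align*}
  \left(kP_c/m\right)^{P_c}\le\epsilon/(n-k),
\end{align*}
by \eqref{eq:m3}. For any integer $r\ge1$, a union bound over sets of $r$ negatives gives
\begin{align*}
  \PP\{|C\setminus S|\ge r\}\le\binom{n-k}{r}\left(\frac{\epsilon}{n-k}\right)^r\le\frac{\epsilon^r}{r!}.
\end{align*}
This holds whatever the positives drew, so it holds unconditionally. The case $r=1$ and \eqref{eq:topk} give the Top-k claim. The case $r=k+1$ and \eqref{eq:top2k} give the Top-2k claim, because $e^r\ge r^r/r!$ implies $\epsilon^r/r!\le(e\epsilon/r)^r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}\label{pf:tight}
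\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Condition \eqref{eq:conj} is equivalent to $(n-k)(1-a)^m\le\epsilon$, so the first claim follows from \eqref{eq:topk} and \eqref{eq:union}. Under \eqref{eq:weak}, Lemma~\ref{lem:elimination} bounds both failure probabilities by $\epsilon/n\le\min\{\epsilon,\delta\}$.
\end{proof}

\end{document}
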